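# Gaussian bracketing of statistical experiments and effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher expansion and Le Cam's approximation by a Gaussian shift can both fail once the squared dimension exceeds the sample size. This paper shows that a two-sided comparison with Gaussian shifts holds far beyond that point. We consider a correctly specified i.i.d. model on a Fisher ball of radius $r$ around a known point, and assume that the likelihood ratio has a polynomial expansion with dimension-free moment bounds. Let $D^2$ be the information matrix, $D_G^2$ its penalized version, and $p_G$ the effective dimension. Up to an error in total variation, the sample can be generated from a Gaussian shift with information $D^2+\varepsilon D_G^2$, and it can generate a Gaussian shift with information at least $D^2-\varepsilon D_G^2$. The shifts are in the mean-value parameter; without a penalty they may also be taken in the original parameter. For a model of smoothness $s$, both $\varepsilon$ and the error can be sent to zero if $p_G+r^2=o(n^{1-1/s})$, and this range cannot be enlarged. Exponential families and random-design logistic regression with sub-exponential tails are covered up to dimension $n^{1-\eta}$, for every $\eta>0$.

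*AMS Subject Classification:* Primary 62B15. Secondary 62F12, 62E17.

## 1 Introduction

The Fisher and Wilks theorems express one principle: a regular model behaves locally like a Gaussian shift. Le Cam's theory applies this principle to all decision problems at once; see Le Cam and Yang (2000). This paper asks how large the dimension may be for the principle to remain valid.

One line of work studies the *maximum likelihood estimator* (MLE). For exponential families of dimension $p$, Portnoy (1988) obtained normal approximation under $p^2/n\to0$ and the Wilks theorem under $p^{3/2}/n\to0$. Spokoiny (2012b) replaced $p$ by the effective dimension $p_G$ of a quadratic penalty, and stated the Fisher expansion for small $p_G^2/n$. Fourth-order expansions reach $p_G^{3/2}\ll n$ (Spokoiny, 2024), and that paper leaves further relaxation open. For the chi-squared approximation of the likelihood ratio itself, the exponent $3/2$ cannot be improved in general (He et al., 2021; Chardon, Pathak and Zhivotovskiy, 2026).

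A second line studies the *Le Cam distance*. Nussbaum (1996) proved that density estimation is equivalent to white noise for smoothness above $1/2$, and Brown and Zhang (1998) showed that this restriction is necessary. For multinomials with $p$ comparable cells, Carter (2002) obtained the bound $p\log p/\sqrt n$. The exact rate of Ray and Schmidt-Hieber (2018) is, for densities bounded away from zero, the effective dimension divided by $\sqrt n$. So this approach stops at dimension $\sqrt n$.

A third line studies *one smooth functional*. Here bias reduction goes further. In a Gaussian shift, a functional of smoothness $s$ can be estimated at the root-$n$ rate up to dimension $n^{1-1/s}$; see Ibragimov, Nemirovskii and Khas'minskii (1986) and Koltchinskii and Zhilova (2021). For other models see Koltchinskii (2022), Lin et al. (2024), and Chang and Kuchibhotla (2026).

We show that the range $n^{1-1/s}$ is available for *the whole experiment*. The starting point is the bracketing device of Spokoiny (2012a), which encloses the log-likelihood between two quadratic processes instead of approximating it by one. We enclose the experiment between two Gaussian experiments.

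Let $Y_1,\dots,Y_n$ be i.i.d. from $P_\theta$, $\theta\in\Theta\subseteq\mathbb R^p$, on a standard Borel space. Fix a centre $\theta^\circ$ at which the Fisher information $F$ of one observation is positive definite. Put
$$D^2=nF,\qquad \Theta_0(r)=\{\theta\in\Theta:\ \|D(\theta-\theta^\circ)\|\le r\},\qquad \mathcal E=(P_\theta^{\otimes n})_{\theta\in\Theta_0(r)} .$$
For experiments $\mathcal A=(A_\theta)$ and $\mathcal B=(B_\theta)$ on $\Theta_0(r)$, the deficiency is
$$\delta(\mathcal A,\mathcal B)=\inf_K\sup_\theta\|KA_\theta-B_\theta\|_{TV}.$$
Here $K$ runs over Markov kernels, and $\|\cdot\|_{TV}$ is the supremum over events. Write $\mathcal A\succeq\mathcal B$ if this deficiency tends to zero. For an $s$-smooth model with $r^2=O(p)$ and $p=o(n^{1-1/s})$, our results give
$$N\big(\theta,(1+\varepsilon)^{-1}D^{-2}\big)\ \succeq\ \mathcal E\ \succeq\ N\big(\theta,(1+\varepsilon)D^{-2}\big),\qquad \varepsilon\to0. \tag{1.1}$$
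Thus, for bounded losses, every Gaussian procedure and every Gaussian lower bound carries over, at the price of a vanishing fraction of the sample. In a fixed dimension such a fraction is negligible in the Le Cam distance; cf. Mammen (1986). In a growing dimension it is not, and so (1.1) can hold where equivalence fails. To our knowledge, no comparison of this kind was known for general models beyond dimension $\sqrt n$.

The results are local and assume a correct model. They concern randomized transformations of the data, not the MLE. The constants do not depend on the dimension, but we make no attempt to keep them small.

The proofs use several known tools:

- Brownian embedding, as in Grama and Neumann (2006) and Eldan, Mikulincer and Zhai (2020);
- rejection sampling between experiments, as in Brennan, Bresler and Huleihel (2018);
- Lindeberg's method with higher moments matched, as in Zhilova (2020);
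- the moment method for random matrices;
- independent copies inserted in multilinear forms, and bumps with random signs, both from the literature on smooth functionals.

The two new steps are a randomization that makes a sample mean Gaussian in total variation (Proposition 2.7) and a method for passing a Gaussian observation through a polynomial map (Proposition B.1).

Section 2 states and proves the main results. Section 3 gives examples. The appendices contain the moment bounds and the simulation of polynomial signals.

## 2 Gaussian bracketing under quadratic penalization

### 2.1 Effective dimension

Let $G^2\ge0$ be a penalty matrix. Following Spokoiny (2012b), put
$$D_G^2=D^2+G^2,\qquad p_G=\operatorname{tr}(D_G^{-1}D^2D_G^{-1}).$$
The dimension $p$ is finite but arbitrary, and $p_G=p$ if $G=0$. The set $\Theta_0(r)$ contains the penalized vicinity $\{\theta\in\Theta:\|D_G(\theta-\theta^\circ)\|\le r\}$.

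For $\varepsilon\in(0,1]$ define
$$D_+^2=D^2+\varepsilon D_G^2,\qquad D_-^2=D^2D_+^{-2}D^2 .$$
Since $(I+A)^{-1}\ge I-A$ for $A\ge0$,
$$(1-\varepsilon)D_G^2\le D_-^2+G^2\le D_+^2+G^2=(1+\varepsilon)D_G^2 .$$
So both matrices reproduce the penalized information with relative error $\varepsilon$. The error terms involve
$$\bar p=1+p_G+r^2,\qquad \lambda=\Big(\frac{\bar p}{\varepsilon^3n}\Big)^{1/2}.$$

### 2.2 Conditions

Write $P_0=P_{\theta^\circ}$, with expectation $E_0$, and $u=F^{1/2}(\theta-\theta^\circ)$. Consider a function
$$h_u(y)=\sum_{j=1}^dT_j(y)[u,\dots,u],$$
where $T_j(y)$ is a $j$-linear form. We call it a *regular polynomial* if:

- $E_0h_u=0$ for all $u$;
- $T_1(y)[u]=X(y)^\top u$ with $E_0XX^\top=I$;
- for all $j\le d$, all $q\ge2$ and all unit vectors $v_1,\dots,v_j$,
$$\|T_j(Y)[v_1,\dots,v_j]\|_{L^q(P_0)}\le\nu_q. \tag{2.1}$$

The directions in (2.1) are fixed. No bound on the norm of the random form $T_j(Y)$ is required.

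**(S)** *The laws $P_\theta$, $\theta\in\Theta_0(r)$, are dominated by $P_0$. There is a regular polynomial, with $X$ equal to the standardized score at $\theta^\circ$, such that*
$$\omega:=\sup_{\theta\in\Theta_0(r)}\Big\|\frac{dP_\theta}{dP_0}-1-h_u\Big\|_{L^2(P_0)}<\infty .$$

A sequence of models is *$s$-smooth*, for an integer $s\ge2$, if (S) holds with $d$ and $(\nu_q)$ fixed and $\omega=O((r/\sqrt n)^s)$. Section 3 derives this from moment bounds on the derivatives of the log-likelihood.

Below $k\ge1$ is an arbitrary integer. Constants $C,c,C_0,\dots$ depend only on $k$, $d$ and $(\nu_q)$.

### 2.3 Bracketing theorems

With $L$ the log-likelihood of the sample, the *mean-value parameter* is
$$\mu(\theta)=\theta^\circ+D^{-2}E_\theta\nabla L(\theta^\circ)=\theta^\circ+F^{-1/2}E_\theta X .$$
It equals $\theta$ if the density is affine in $\theta$. Let $\mathcal G_\pm(\theta)$ and $\mathcal G_\pm(\mu)$ be the experiments on $\Theta_0(r)$ that observe $N(\theta,D_\pm^{-2})$ and $N(\mu(\theta),D_\pm^{-2})$, respectively. Put
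$$\diamondsuit=C\big(\sqrt n\,\omega+n\lambda^k\big).$$

**Theorem 2.1.** *Suppose (S). For every $k$ there is $C$ such that, for all $G$ and all $\varepsilon\in(0,1]$,*
$$\delta\big(\mathcal G_+(\mu),\mathcal E\big)\le\diamondsuit,\qquad \delta\big(\mathcal E,\mathcal G_-(\mu)\big)\le\diamondsuit,\qquad \delta\big(\mathcal G_+(\theta),\mathcal E\big)\le\diamondsuit .$$

**Theorem 2.2.** *Suppose (S) and $G=0$, so that $p_G=p$ and $D_\pm^2=(1+\varepsilon)^{\pm1}D^2$. Then also $\delta(\mathcal E,\mathcal G_-(\theta))\le\diamondsuit$.*

Composing a decision rule with the kernels gives the following.

**Corollary 2.3.** *Suppose (S). Let $\mathcal R$ be the minimax risk over any subset of $\Theta_0(r)$, for any loss with values in $[0,1]$. Then*
$$\mathcal R(\mathcal G_+(\mu))-\diamondsuit\le\mathcal R(\mathcal E)\le\mathcal R(\mathcal G_-(\mu))+\diamondsuit .$$
*If $G=0$, the same holds with $\theta$ in place of $\mu$. In that case there is a randomized estimator $\check\theta$, depending on $\theta^\circ$, with*
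$$\sup_{\theta\in\Theta_0(r)}\big\|\operatorname{Law}_\theta\big((1+\varepsilon)^{-1/2}D(\check\theta-\theta)\big)-N(0,I_p)\big\|_{TV}\le\diamondsuit .$$

The last bound is a Fisher theorem over all Borel sets. It also gives a Wilks-type pivot: the law of $\|D(\check\theta-\theta)\|^2/(1+\varepsilon)$ is within $\diamondsuit$ of $\chi^2_p$.

*Remark 2.1.* With a penalty, $\mu$ cannot in general be replaced by $\theta$ in the lower bracket. Take $\theta=(\theta_1,t)$, $Y\sim N((\theta_1+\|t\|^2,t),I)$ and $a=r/(2\sqrt n)\le1$. Compare $\theta=0$ with $\theta=(-a^2,t)$, where $t$ is uniform on the sphere of radius $a$. The two laws of the sample merge as $p\to\infty$ with $n,r$ fixed. A diagonal penalty that is zero on $\theta_1$ and large elsewhere has $p_G\le2$. Yet $\mathcal G_-(\theta)$ separates the two cases if $r^2\gg\sqrt n$.

### 2.4 Critical dimension

**Corollary 2.4.** *For an $s$-smooth sequence of models with $\bar p=o(n^{1-1/s})$, the deficiencies in Theorems 2.1 and 2.2 tend to zero with $\varepsilon=n^{-1/(4s)}$. If the sequence is $s$-smooth for every $s$ and $\bar p\le n^{1-\eta}$ for some $\eta>0$, then with $\varepsilon=n^{-\eta/4}$ they are $O(n^{-A})$ for every $A$.*

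Indeed, $\lambda$ is bounded by a negative power of $n$, and $k$ is arbitrary. Also $\sqrt n\,\omega=O\big((\bar p/n^{1-1/s})^{s/2}\big)$.

The next result shows that this range is exact, and that the gap between the brackets is needed.

**Theorem 2.5.** *Let $G=0$, $\theta^\circ=0$, $r^2=3p$, $p\le n$ and $n\to\infty$.*

*(a) Fix an integer $s\ge2$ and suppose $\liminf p/n^{1-1/s}>0$. There is an $s$-smooth sequence of models $N(\theta+b(\theta)e_1,I_p)$, with the derivatives of $b$ up to order $s$ uniformly bounded, for which $\delta(\mathcal G_+(\theta),\mathcal E)$ and $\delta(\mathcal E,\mathcal G_-(\theta))$ have positive lower limits even for $\varepsilon=1$. The same holds for $\delta(\mathcal G_+(\mu),\mathcal E)$ in the $s$-smooth models $N((\theta,b(\theta)),I_{p+1})$.*

*(b) The models $N(\theta+\theta_1\theta,I_p)$ are $s$-smooth for every $s$. If $p^2/n\to\infty$ and $0\le\varepsilon\le\frac12\sqrt{p/n}$, then $\delta(\mathcal G_+(\theta),\mathcal E)$ and $\delta(\mathcal E,\mathcal G_-(\theta))$ tend to one.*

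For infinitely smooth models with $r^2\asymp p$, the width $\varepsilon=n^{\eta}(p/n)^{1/3}\le1$ suffices for any $\eta>0$. Part (b) requires a width of order at least $(p/n)^{1/2}$. We do not determine the optimal width.

### 2.5 Proofs of the main results

#### Reductions

We work in the coordinates $u$ and put $B=DD_G^{-2}D$. Then $0<B\le I$ and $\operatorname{tr}B=p_G$. The upper Gaussian experiment has information $n(I+\varepsilon B^{-1})$. The lower one has covariance $n^{-1}(I+\varepsilon B^{-1})$.

Both experiments are monotone in $\varepsilon$, and replacing $\varepsilon$ by $c\varepsilon$ changes $\lambda$ by a constant factor. It therefore suffices to treat $\varepsilon$ below a small constant, and to prove the results with $C\varepsilon$ in place of $\varepsilon$ in these two matrices. We may also assume that $\lambda$ is below a small constant, $n\lambda^k\le1$ and $\sqrt n\,\omega\le1$, since otherwise the claims are trivial. With $\rho=\sqrt{\bar p/n}$ we then have
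$$\|u\|\le\rho\le\varepsilon\lambda,\qquad\omega\le\rho,\qquad(\varepsilon^3n)^{-1}\le\lambda^2,\qquad\bar p\le\varepsilon^3n .$$

For a regular polynomial $h$ and $\|u\|\le3\rho$, let $\bar P_u$ be the probability measure with $P_0$-density proportional to $1+h_u1\{|h_u|\le1/2\}$. Every $L^q$ norm of $h_u$ is $O(\rho)$. Hence this density lies in $[1/4,2]$ and is within $C\rho^k$ of $1+h_u$ in $L^2(P_0)$. Comparing Hellinger distances gives, for any $P\ll P_0$,
$$\|P^{\otimes n}-\bar P_u^{\otimes n}\|_{TV}\le C\sqrt n\,\big(\|dP/dP_0-1-h_u\|_{L^2(P_0)}+\rho^k\big). \tag{2.2}$$

Define the Hermite polynomials $H_j$ by
$$\exp(za-z^2b/2)=\sum_{j\ge0}H_j(a,b)\,z^j/j! .$$
They satisfy $H_j(ca,c^2b)=c^jH_j(a,b)$.

#### From a Gaussian shift to the sample

**Proposition 2.6.** *Let $h$ be regular. There is a kernel that maps a Gaussian observation with mean $u$ and information $n(I+C\varepsilon B^{-1})$ to a law within $Cn\lambda^k$ of $\bar P_u^{\otimes n}$, for all $\|u\|\le3\rho$.*

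*Proof.* We write $1+h_u$ as a mixture. One component carries the whole score. The other has weight $\varepsilon$ and no linear term.

By sufficiency, the observation can be split into two independent ones, with information matrices $R=n(I+C_0\varepsilon B^{-1})$ and $\varepsilon nB^{-1}$. They generate the first and the second component, respectively.

*Step 1: the first component.* Let $\beta$ be a real Brownian motion on $[0,1]$. Realize $Y\sim P_0$ as a measurable function of $\beta_1$. By Itô's representation theorem,
$$\xi:=\frac{X(Y)}{1-\varepsilon}=\int_0^1a_t\,d\beta_t,\qquad A:=\int_0^1a_ta_t^\top dt,\qquad EA=(1-\varepsilon)^{-2}I .$$
The Burkholder–Davis–Gundy and Doob inequalities bound every moment of $v^\top Aw$, uniformly over unit vectors $v,w$. For these facts see Revuz and Yor (1999).

Put
$$Z_u=e^{u^\top\xi-u^\top Au/2},\qquad\Omega_u=\{|u^\top\xi|\le1,\ u^\top Au\le1\},\qquad Z_u^{(k)}=\sum_{j=0}^k\frac{H_j(u^\top\xi,u^\top Au)}{j!}.$$
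For $j\ge1$ the $j$th summand is the terminal value of a martingale started at zero. So $EZ_u^{(k)}=1$. Both on and off $\Omega_u$,
$$|Z_u1_{\Omega_u}-Z_u^{(k)}|\le C\big(|u^\top\xi|+\sqrt{u^\top Au}\big)^{k+1}.$$
Hence $m_u:=EZ_u1_{\Omega_u}\ge1-C\rho^k$. Also $m_u\le EZ_u\le1$.

Let $\pi_u$ be the law of the path with density $Z_u1_{\Omega_u}/m_u$, and let $P'_u$ be the law of $Y$ under $\pi_u$. Then
$$\|P_u'-(1+h'_u)P_0\|_{TV}\le C\rho^k,\qquad h'_u:=E[Z_u^{(k)}\mid Y]-1 . \tag{2.3}$$
The polynomial $h'_u$ is centred, satisfies bounds of the form (2.1), and has linear term $X^\top u/(1-\varepsilon)$.

The density of $\pi_u$ is bounded and is within $C\rho$ of one in $L^2$. Therefore $E_{\pi_u}A\le(1+C\varepsilon)I$, and the moment bounds on $A$ hold under $\pi_u$ as well. For $C_0$ large, Lemma A.2 gives
$$\pi_u^{\otimes n}\Big(\sum_{i\le n}A_i<R\Big)\ge1-C\bar p\lambda^k. \tag{2.4}$$

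*Step 2: generating the first component.* Concatenate $n$ independent copies of the construction on $[0,n]$, and put $\Lambda_t=\int_0^ta_sa_s^\top ds$. Let $\vartheta$ be the first time at which $R-\Lambda_t$ is singular, or $n$ if this does not occur. With an independent standard normal vector $\gamma$, set
$$\Xi=\int_0^\vartheta a_t\,d\beta_t+(R-\Lambda_\vartheta)^{1/2}\gamma .$$
Since $\Lambda_\vartheta\le R$, Novikov's criterion gives $E\exp(u^\top\Xi-u^\top Ru/2)=1$ for every $u\in\mathbb R^p$. So $\Xi\sim N(0,R)$.

Let $Q_u$ be the measure with this exponential as its density. Under $Q_u$ we have $\Xi\sim N(Ru,R)$, and the conditional law of the path given $\Xi$ is free of $u$. Thus the first Gaussian observation generates a path with law $Q_u$ exactly.

On the event $\{\sum_iA_i<R\}$, the density of this path is $\prod_iZ_{u,i}$. So on that event $Q_u\ge m_u^n\pi_u^{\otimes n}$. By (2.4), the resulting $Y$-values have a joint law within $Cn\lambda^k$ of $(P_u')^{\otimes n}$.

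*Step 3: the second component.* Put
$$h''_u=\frac{h_u-(1-\varepsilon)h'_u}{\varepsilon}.$$
This polynomial is centred and has no constant or linear term. Its forms satisfy (2.1) with bounds $C_q/\varepsilon$. In particular, $\|h''_u\|_{L^q}\le C_q\rho^2/\varepsilon\le C_q\lambda$.

Let $\Phi$ be the normal distribution function. Let $\varpi$ be the Taylor polynomial of degree $k$ of $x\mapsto\Phi^{-1}((1+x)/2)$ at zero. Then
$$|2\Phi(\varpi(x))-1-x|\le C|x|^{k+1},\qquad x\in\mathbb R. \tag{2.5}$$
Draw $W_1,\dots,W_N$ i.i.d. from $P_0$, with $N=\lceil12\varepsilon n\rceil$, and put $g_i(u)=\varpi(h''_u(W_i))$. The power $(h_u'')^l$ contains only degrees $j\ge2l$. So the degree-$j$ form of $g_i$ has moment norms $O(\varepsilon^{-j/2})$.

By Proposition B.1, the second Gaussian observation generates $(W_i,\,g_i(u)+\gamma_i)_{i\le N}$ up to an error $C\bar p\lambda^k$. Here the $\gamma_i$ are independent standard normal variables.

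Accept $W_i$ if $g_i(u)+\gamma_i>0$. By (2.5), the acceptance probability is at least $1/3$, and the accepted points are i.i.d. from a law $P_u''$ with
$$\|P''_u-(1+h_u'')P_0\|_{TV}\le C\lambda^k. \tag{2.6}$$

*Step 4: mixing.* Fill each of $n$ positions independently. With probability $1-\varepsilon$ use the next point from Step 2, and with probability $\varepsilon$ use the next accepted point from Step 3. By Chernoff's bound, the accepted points run out with probability at most $2e^{-c\varepsilon n}\le C\lambda^k$.

Finally, $(1-\varepsilon)(1+h'_u)+\varepsilon(1+h_u'')=1+h_u$. By (2.3) and (2.6), the mixture $(1-\varepsilon)P_u'+\varepsilon P_u''$ is within $C\lambda^k$ of $\bar P_u$. Summing over the $n$ positions completes the proof. ∎

#### From the sample to a Gaussian shift

**Proposition 2.7.** *Let $h$ be regular and $\bar m=E_{\bar P_u}X$. There is a kernel that maps $\bar P_u^{\otimes n}$ to a law within $Cn\lambda^k$ of $N\big(\bar m,n^{-1}(I+C\varepsilon B^{-1})\big)$, for all $\|u\|\le3\rho$.*

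*Proof.* Each observation will shift the mean of a Gaussian vector by $\zeta X$ and reduce its covariance by $\tau XX^\top$. The random marks $(\zeta,\tau)$ are chosen so that all effects of orders $2,\dots,k$ cancel.

*Step 1: the marks.* Gauss–Hermite quadrature with $k+1$ nodes is a law with positive weights under which $EH_j(V,1)=0$ for $1\le j\le k$. The map from the weights to $(EH_j(V,1))_{0\le j\le k}$ is a linear bijection. So there is $c_*>0$ such that any values $EH_j(V,1)=c_j$ with $|c_j|\le c_*$, $1\le j\le k$, are realized by a law on these nodes.

Let $\alpha=C_1\varepsilon^3$ with $C_1$ large, and choose
$$c_1=\varepsilon,\qquad c_2=0,\qquad c_j=-(1-\alpha)\,\varepsilon^{j-3}H_j(1,1)/C_1\quad(3\le j\le k).$$
Set $(\zeta,\tau)=(1,1)$ with probability $1-\alpha$, and $(\zeta,\tau)=(V/\varepsilon,\varepsilon^{-2})$ otherwise. Since $H_1(1,1)=1$ and $H_2(1,1)=0$,
$$E\zeta=1,\qquad EH_j(\zeta,\tau)=0\quad(2\le j\le k). \tag{2.7}$$
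Moreover $|\zeta|\le C/\varepsilon$, $\tau\le\varepsilon^{-2}$, $E\tau\le1+C\varepsilon$, and $E\tau^j\le C\varepsilon^{3-2j}$ for $j\ge2$.

*Step 2: interpolation.* Put $R=n(I+C_0\varepsilon B^{-1})$, $R_0=\varepsilon nB^{-1}$ and $n_1=(1-\varepsilon)n$. Let $\Gamma(a,S)=N(a,S)$ if $S\ge R_0/2$, and $\Gamma(a,S)=N(a,R)$ otherwise.

Take i.i.d. scores $X_i$ under $\bar P_u$, independent marks $(\zeta_i,\tau_i)$, and an independent Poisson process $N_t$ of unit rate. For $0\le t\le n_1$ define
$$a_t=\sum_{i\le N_t}\zeta_iX_i+(n_1-t)\bar m,\qquad S_t=R-\sum_{i\le N_t}\tau_iX_iX_i^\top,\qquad Q_t=E\,\Gamma(a_t,S_t).$$
Then $Q_0=N(n_1\bar m,R)$. The law $Q_{n_1}$ can be generated from the sample without knowing $u$, unless $N_{n_1}>n$. That event has probability at most $e^{-\varepsilon^2n/2}\le C\lambda^{2k}$.

Under $\bar P_u$, linear forms of $X$ have bounded moments and $EXX^\top\le(1+C\rho)I$. Apply Lemma A.2 to the matrices $\tau_iX_iX_i^\top$, conditionally on $N_t$. For $C_0$ large it yields
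$$P(S_t\not\ge R_0)\le C\bar p\lambda^{2k}\le C\lambda^k. \tag{2.8}$$

*Step 3: the derivative.* Fix a Borel set $U$ and write $f(a,S)=\Gamma(a,S)(U)$. This function is bounded and has a bounded continuous gradient in $a$. Let $(X,\zeta,\tau)$ be an independent copy of one marked score. Since $EX=\bar m$,
$$\frac d{dt}Q_t(U)=E\big[f(a_t+\zeta X,S_t-\tau XX^\top)-f(a_t,S_t)-X^\top\nabla_af(a_t,S_t)\big]. \tag{2.9}$$

Put $x=X^\top BX/(\varepsilon^3n)$. Minkowski's inequality gives $\|x\|_{L^q}\le C_q\lambda^2$. The integrand in (2.9) is at most $1+\sqrt{2x}$ in absolute value. By (2.8) and independence, the events $\{S_t\not\ge R_0\}$ and $\{x>1/2\}$ contribute at most $C\lambda^k$.

Outside these events $S_t-\tau XX^\top\ge R_0/2$. After an affine change of variables, the two Gaussian laws differ in one coordinate only. In that coordinate they are $N(0,1)$ and $N(\zeta b,1-\tau b^2)$, where $b^2=X^\top S_t^{-1}X\le\varepsilon^2x$.

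Expand the density of $N(z\zeta b,1-z^2\tau b^2)$ in $z\in[0,1]$ by Taylor's formula. With $\varphi$ the normal density, its value at $z=1$ is
$$\sum_{j=0}^k\frac{b^j}{j!}\,H_j(\zeta,\tau)\,H_j(y,1)\,\varphi(y)$$
plus a remainder. The variance stays at least $1/2$, so the $L^1$ norm of the remainder is at most $C(|\zeta|b+\sqrt\tau\,b)^{k+1}\le Cx^{(k+1)/2}$.

Now average over the marks. By (2.7), the terms $j=2,\dots,k$ vanish. The terms $j=0,1$ cancel the last two terms of (2.9). Hence $|dQ_t(U)/dt|\le C\lambda^k$, and $\|Q_{n_1}-Q_0\|_{TV}\le Cn\lambda^k$.

Divide the output by $n_1$. Since $R/n_1^2\le n^{-1}(I+C\varepsilon B^{-1})$, adding independent Gaussian noise gives the stated covariance. ∎

#### Proof of Theorem 2.1

The third bound follows from Proposition 2.6 and (2.2).

In the coordinates $u$, the mean-value parameter is $v=E_\theta X$. Write $E_0[Xh_u]=u+\tilde m(u)$. The map $\tilde m$ is a polynomial with terms of degree at least two, and its coefficients have bounded operator norms by (2.1). The Cauchy–Schwarz inequality gives
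$$\|v-u-\tilde m(u)\|\le\omega,\qquad\|\bar m-u-\tilde m(u)\|\le C\rho^k .$$
In particular, $\|v\|\le3\rho$. The covariance in Proposition 2.7 is at least $I/n$, so replacing $\bar m$ by $v$ costs at most $C\sqrt n(\omega+\rho^k)$. Together with (2.2), this proves the second bound.

For the first bound, define the polynomials $\psi_0(v)=v$ and $\psi_{i+1}(v)=v-\tilde m(\psi_i(v))$, and put $\psi=\psi_k$. By induction $\|\psi_i(v)\|\le4\rho$, and
$$\|\psi_{i+1}(v)-u\|\le\omega+C\rho\,\|\psi_i(v)-u\| .$$
Therefore
$$\|\psi(v)-u\|\le C(\omega+\rho^k). \tag{2.10}$$
The map $\psi$ has bounded degree, bounded coefficients and linear term $v$. So $h_{\psi(v)}$ is a regular polynomial in $v$. By (2.10), it approximates $dP_\theta/dP_0-1$ within $C(\omega+\rho^k)$ in $L^2(P_0)$. Proposition 2.6 and (2.2), applied to this polynomial, give the first bound. ∎

#### Proof of Theorem 2.2

Here $B=I$. By Theorem 2.1 the sample generates $N(v,(1+\varepsilon)I/n)$ up to $\diamondsuit$.

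Consider the auxiliary model $N(\psi(v),I)$ with parameter $v$. For $Y\sim N(0,I)$,
$$e^{a^\top Y-\|a\|^2/2}=\sum_{j\ge0}H_j(a^\top Y,\|a\|^2)/j! , \tag{2.11}$$
and the terms are orthogonal with squared norms $\|a\|^{2j}/j!$. Put $a=\psi(v)$. The terms $1\le j\le k$ form a regular polynomial in $v$, and the remainder is $O(\rho^k)$ in $L^2$.

Apply Proposition 2.6 and (2.2) to this model, with sample size $n_2=\lfloor n/(1+C\varepsilon)\rfloor$. They generate $n_2$ i.i.d. observations from $N(\psi(v),I)$, up to an error $Cn\lambda^k$. Their average has law $N(\psi(v),I/n_2)$. By (2.10), this law is within $C\sqrt n(\omega+\rho^k)$ of $N(u,I/n_2)$. ∎

#### Proof of Theorem 2.5

In this proof $\rho=\sqrt{p/n}$.

(a) Put $a=\rho/2$. Take a maximal $a/2$-separated subset of the ball of radius $a$ in $\mathbb R^{p-1}$, and remove its point of norm below $a/4$ if there is one. A volume comparison shows that $M\ge2^{p-1}-1$ points $t_1,\dots,t_M$ remain.

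Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. For signs $\sigma_j$ and $\theta=(\theta_1,t)$, set
$$b(\theta)=a^s\sum_j\sigma_j\,\chi\big(64\|t-t_j\|^2/a^2\big).$$
The bumps have disjoint supports and vanish near zero. The derivatives of $b$ up to order $s$ are bounded, and $|b|\le a^s$. By (2.11), both sequences of models are $s$-smooth.

Let $J$ be uniform on $\{1,\dots,M\}$ and $U\sim N(t_J,I/(2n))$. Let $w_j(U)$ be the posterior probabilities. Let $\Lambda_j$ be the likelihood ratios with respect to $N(0,I/(2n))$, whose expectation we denote by $E_*$. Then
$$E\max_jw_j=M^{-1}E_*\max_j\Lambda_j\le M^{-1}\Big(\sum_jE_*\Lambda_j^2\Big)^{1/2}\le e^{p/4}M^{-1/2}\to0 .$$
For independent random signs, $E_\sigma|\sum_j\sigma_jw_j|\le(\max_jw_j)^{1/2}$. So the signs can be fixed in such a way that every guess of $\sigma_J$ from $U$ errs with probability at least $1/2-o(1)$.

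On the points $\theta=(0,t_J)$, the experiment $\mathcal G_+(\theta)$ with $\varepsilon=1$ is equivalent to observing $U$. The sample, however, determines $\sigma_J$ with error $\Phi(-\sqrt n\,a^s)$. This argument also applies to the model $N((\theta,b(\theta)),I)$, in which $\mu(\theta)=\theta$.

On the points $\theta=(-\sigma_Ja^s,t_J)$ of the first model, the sample has mean $(0,t_J)$ and is less informative than $U$. But $\mathcal G_-(\theta)$ determines $\sigma_J$ with error $\Phi(-\sqrt{n/2}\,a^s)$.

The quantity $\sqrt n\,a^s=2^{-s}(p/n^{1-1/s})^{s/2}$ is bounded away from zero, which proves (a).

(b) Smoothness follows from (2.11). Fix $\theta_1=\pm\rho$ and give $t$ the prior $N(0,I/n)$. Then $\theta\in\Theta_0(r)$ with probability tending to one. On this slice the sample is a Gaussian shift in $t$ with information $n(1\pm\rho)^2$.

In a Gaussian shift with information $n\kappa$, the largest probability of covering $t$ by a ball of radius $z$ is $P(\chi^2_{p-1}\le n(1+\kappa)z^2)$. Suppose two bounded values of $\kappa$ differ by at least $\rho/2$. Since $\rho\sqrt p\to\infty$, a suitable $z$ makes this probability tend to one for the larger value and to zero for the smaller.

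Apply this to $(1+\rho)^2$ and $1+\varepsilon$, and then to $(1+\varepsilon)^{-1}$ and $(1-\rho)^2$. ∎

## 3 Examples

In this section $\Theta$ contains the ball $\|u\|\le r/\sqrt n$, and $\ell(y,u)=\log(dP_\theta/dP_0)(y)$.

### 3.1 A smooth i.i.d. model

Suppose that $\ell$ is $s$ times continuously differentiable in $u$. Suppose also that, uniformly over the ball and over unit vectors,
$$\|\nabla^j\ell(Y,u)[v_1,\dots,v_j]\|_{L^q(P_0)}\le C_q\quad(1\le j\le s,\ q\ge2),\qquad E_0e^{4\ell(Y,u)}\le C. \tag{3.1}$$
Then the model is $s$-smooth.

To see this, let $1+h_u$ be the Taylor polynomial of $e^{\ell}$ of degree $s-1$. Each derivative of $e^\ell$ equals $e^\ell$ times a polynomial in the derivatives of $\ell$. Hölder's inequality therefore gives (2.1) and $\omega\le C(r/\sqrt n)^s$. The identity $E_0e^{\ell(Y,tu)}=1$ for $t\in[0,1]$ forces every homogeneous term of $h_u$ to be centred.

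### 3.2 Exponential families

Let $\ell(y,u)=u^\top X(y)-\phi(u)$. Suppose that $E_0e^{|v^\top X|}\le2$ for $\|v\|\le g$, with $g$ fixed, and that $r/\sqrt n\le g/4$.

Since $\phi\ge0$, we have $E_0e^{4\ell}\le2$. The derivatives of $\phi$ are joint cumulants of linear forms of $X$ under the tilted law, so they are bounded. Thus (3.1) holds for every $s$.

By Corollary 2.4, the bracketing of Theorem 2.1 holds whenever $\bar p\le n^{1-\eta}$, whatever the value of $p$. If $p+r^2\le n^{1-\eta}$, then (1.1) holds for the canonical parameter.

### 3.3 Logistic regression

Let an observation consist of a regressor $\Psi$ with known distribution and a logistic binary response. Put $\tilde\Psi=F^{-1/2}\Psi$. Suppose that $Ee^{|v^\top\tilde\Psi|}\le2$ for $\|v\|\le g$, with $g$ fixed, and that $r/\sqrt n\le g/4$. Then
$$|\ell(Y,u)|\le|u^\top\tilde\Psi|,\qquad|\nabla^j\ell(Y,u)[v_1,\dots,v_j]|\le C_j\prod_{l\le j}|v_l^\top\tilde\Psi| .$$
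So (3.1) holds for every $s$, with the same conclusions as in Section 3.2.

For $r^2\asymp p$, the supremum of $|u^\top\tilde\Psi|$ over the ball is typically of order $p/\sqrt n$. The treatment of generalized linear models in Spokoiny (2012b) needs this quantity to be small. Here it may tend to infinity.

## A Moment bounds for tensor contractions

The appendices use the notation and reductions of Section 2.5. The norm of a multilinear form is its supremum over unit vectors.

**Lemma A.1.** *Consider a connected multigraph with $w$ vertices and $e$ edges, loops allowed. Let each vertex carry a multilinear form on $\mathbb R^p$ with one argument for each incident half-edge. Contract the two arguments of each edge with $B$. The result is at most $(\operatorname{tr}B)^{e-w+1}$ times the product of the norms of the forms, in absolute value.*

*Proof.* Choose a spanning tree. On each of the other $e-w+1$ edges, insert the spectral decomposition $B=\sum_lb_le_le_l^\top$. This gives a combination of contractions along the tree, with nonnegative weights of total $(\operatorname{tr}B)^{e-w+1}$.

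In each such contraction, a leaf produces a vector whose length is at most the norm of its form. Multiplication by $B\le I$ does not increase this length. Insert the vector in the neighbouring form and repeat. ∎

**Lemma A.2.** *Let $A_i$ be i.i.d. symmetric matrices with $E|v^\top A_1v'|^j\le C_j\varepsilon^{3-2j}$ for all $j\ge2$ and all unit vectors $v,v'$. For $m\le n$ and any integer $q\ge1$,*
$$P\Big(\Big\|B^{1/2}\sum_{i\le m}(A_i-EA_i)B^{1/2}\Big\|>\varepsilon n\Big)\le C\bar p\lambda^{2q},$$
*where $C$ depends on $q$ and $(C_j)$.*

*Proof.* Expand the expected trace of the $2q$th power, and group the $2q$ factors into classes with equal index $i$. A class of size one contributes zero. So there are $w\le q$ classes, and at most $n^w$ choices of their indices.

The expectation over a class of size $j$ is a form of norm at most $C\varepsilon^{3-2j}$, by Hölder's inequality. The classes are the vertices of a connected graph with $2q$ edges. By Lemma A.1, each partition contributes at most $Cn^w\bar p^{\,2q-w+1}\varepsilon^{3w-4q}$.

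After division by $(\varepsilon n)^{2q}$ this equals $C\bar p\lambda^{2(2q-w)}\le C\bar p\lambda^{2q}$. Markov's inequality completes the proof. ∎

## B Simulation of a polynomial signal

**Proposition B.1.** *Let $W=(W_1,\dots,W_N)$ be i.i.d. from a known law, with $N=\lceil12\varepsilon n\rceil$. Let $S_j(\cdot)$, $2\le j\le d_1$, be $j$-linear forms with*
$$\|S_j(W_1)[v_1,\dots,v_j]\|_{L^q}\le C_q\varepsilon^{-j/2}$$
*for all $q$ and all unit vectors. Put $g_i(u)=\sum_jS_j(W_i)[u,\dots,u]$, and let $\gamma\sim N(0,I_N)$ be independent of $W$. There is a kernel that maps $N(u,B/(\varepsilon n))$ to a law within $C\bar p\lambda^k$ of the law of $(W,g(u)+\gamma)$, for all $\|u\|\le3\rho$. The constant depends on $k$, $d_1$ and $(C_q)$.*

*Proof.* We replace the occurrences of $u$, one at a time, by independent noisy copies. Each replacement adds Gaussian noise, which we offset by reducing the noise $\gamma$. The offset depends on $u$ again, but it has smaller order.

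Let $m$ be a constant fixed in Step 2. Split the observation into independent vectors $x_1,\dots,x_m\sim N(u,\sigma^2B)$, where $\sigma^2=m/(\varepsilon n)$. Draw $W$ and independent vectors $z_1,\dots,z_{m+1}\sim N(0,I_N)$.

*Step 1: trees and their moments.* View the array $(S_j(W_i))_{i\le N}$ as a vertex with one *data leg*, the index $i$, and $j$ *parameter legs*. A *tree* is a contraction of such vertices along a tree graph, subject to two rules:

- Exactly one data leg is free. Every other data leg is contracted with another data leg or with some $z_a$.
- Every parameter leg is contracted with $u$, with some $x_a$, or with another parameter leg through $\sigma^2B$.

A tree $t$ defines a random vector in $\mathbb R^N$. Let $|t|$ be its number of vertices. If $t$ has a leg attached to $u$, we single out one such leg and write $t=Mu$. The $N\times p$ matrix $M$ may still depend on $u$. We claim that
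$$E\operatorname{tr}\big[(\sigma^2MBM^\top)^q\big]\le C\bar p\lambda^{2q|t|}, \tag{B.1}$$
where $C$ also depends on $q$, $|t|$ and $m$.

The trace is a connected network with $v=2q|t|$ vertices and no free legs. It has $J\ge2v$ parameter legs. Write each $x_a$ as $u$ plus centred noise, and integrate all Gaussian vectors by Wick's formula. In each resulting term, all data legs are paired. The parameter legs form $e$ edges with weight $\sigma^2B$, and the remaining $J-2e$ legs are attached to $u$.

Group the vertices into $w$ classes with equal data index. Every class has at least two vertices, so $w\le v/2$. There are at most $N^w$ choices of the indices. The expectation over $W$ factorizes over the classes. By Hölder's inequality, the norms of the resulting forms have product at most $C\varepsilon^{-J/2}\rho^{J-2e}$.

The classes and the parameter edges form a connected graph. By Lemma A.1, the contribution of each partition is at most
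$$CN^w\bar p^{\,e-w+1}\sigma^{2e}\rho^{J-2e}\varepsilon^{-J/2}\le C\bar p\Big(\frac N{\bar p}\Big)^{v/2}\Big(\frac{\bar p}{\varepsilon^2n}\Big)^{J/2}\le C\bar p\lambda^v .$$
The first inequality uses $N\ge\bar p$ and $\max(\sigma^2\bar p,\rho^2)\le m\bar p/(\varepsilon n)$. The second uses $N\le13\varepsilon n$, $\bar p\le\varepsilon^2n$ and $J\ge2v$. This proves (B.1).

*Step 2: a finite rewriting procedure.* Start with the list of the one-vertex trees that make up $g(u)$. At step $a$, choose by a fixed rule a tree $t=Mu$ from the list. Replace it by the trees
$$Mx_a\qquad\text{and}\qquad(\sigma^2MBM^\top)^jz_a,\quad1\le j\le j_0:=\Big\lfloor\frac k{2|t|}\Big\rfloor .$$
The first has size $|t|$ and one leg fewer attached to $u$. The others have sizes $2j|t|$, which exceed $|t|$ and are at most $k$.

So the pair ($k$ minus the size, number of legs attached to $u$) decreases lexicographically from a tree to each of its finitely many successors. Hence the procedure stops, and no tree in the final list involves $u$. Let $m$ be the number of steps. The procedure is purely combinatorial, so $m$ depends only on $k$ and $d_1$.

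*Step 3: each step nearly preserves the law.* Put $\kappa=1/(m+1)$. With the list after step $a$ we associate the vector
$$V_a=\sum_tc_t\,t+\sqrt\kappa\,(z_1+\dots+z_{m+1}).$$
Initially all $c_t=1$, so $(W,V_0)$ has the target law. The later coefficients are defined below. The trees in $V_a$ involve only $x_b$ and $z_b$ with $b\le a$.

Consider step $a$, applied to $t=Mu$, and put $H=c_t^2\sigma^2MBM^\top/\kappa$. By (B.1),
$$P(\|H\|>1/2)\le2^kE\operatorname{tr}H^k\le C\bar p\lambda^{k}.$$
Condition on all variables except $x_a$ and $z_a$. If $\|H\|\le1/2$, the two vectors
$$c_tMu+\sqrt\kappa\,z_a\qquad\text{and}\qquad c_tMx_a+\sqrt\kappa\,(I-H)^{1/2}z_a$$
both have the law $N(c_tMu,\kappa I)$. So on this event we may exchange them without changing the law of $(W,V_{a-1})$.

Expand
$$(I-H)^{1/2}=I+\sum_{j=1}^{j_0}\binom{1/2}{j}(-H)^j+\Delta .$$
Dropping $\Delta$ defines $V_a$ and its coefficients, which depend only on $k$ and $d_1$. On $\{\|H\|\le1/2\}$ we have $\operatorname{tr}\Delta^2\le C\operatorname{tr}H^{2j_0+2}$. Since $2(j_0+1)|t|>k$, (B.1) gives
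$$E\big[\|\Delta z_a\|^2\,1\{\|H\|\le1/2\}\big]\le C\bar p\lambda^{2k}.$$
The vector $z_{m+1}$ occurs in no tree. Given all other variables, dropping $\Delta$ therefore shifts a Gaussian law with covariance $\kappa I$ by $\sqrt\kappa\,\Delta z_a$. This costs at most $\|\Delta z_a\|$ in total variation.

Thus the laws of $(W,V_{a-1})$ and $(W,V_a)$ differ by at most $C\bar p\lambda^k$. Sum over the $m$ steps. The pair $(W,V_m)$ is computed from $W$, the $x_a$ and the $z_a$ alone, so it defines the required kernel. ∎
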